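\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\clM}{\overline{\M}^{\,\rho_\mu}}
\newcommand{\salg}{\mathsf{F}}
\newcommand{\dGH}{d_{\mathrm{GH}}}

\title{A short proof of the Wiener spiral limit\\
for set-indexed and multiple sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Marynych and Molchanov proved that the rescaled ranges of multiple
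sums, and of sums indexed by a pointwise separable VC class, converge
to generalized Wiener spirals as the dimension and the number of
summands grow. The summands are i.i.d.\ centered vectors with
uncorrelated, asymptotically negligible coordinates and uniformly
integrable squared norms of mean one. We deduce both limits, under the
same assumptions, from one dimension-free inequality for inner products
of the sums. This inequality has a short proof in which only Sauer's
lemma is quoted.

\medskip\noindent
\textbf{Keywords:} high-dimensional limit; random metric space; VC class;
Wiener spiral.\\
\textbf{MSC2020:} 60G50; 60G60.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $\M$ be a non-empty family of measurable sets in a probability
space $(\XX,\salg,\mu)$. The \emph{Wiener spiral on $\M$} is the subset
$\{\1_A:A\in\M\}$ of $L_2(\XX,\mu)$, in which $\1_A$ and $\1_B$ lie at
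distance $\rho_\mu(A,B):=\mu(A\triangle B)^{1/2}$. Its closure is
denoted by $\clM$. For the Lebesgue measure on $[0,1]^m$ and the boxes
$[\mathbf{0},\mathbf{t}]:=[0,t_1]\times\cdots\times[0,t_m]$,
$\mathbf{t}\in[0,1]^m$, one obtains the \emph{$m$-variate Wiener
spiral} $\mathbb{WS}_m$. It is compact, being a continuous image of the
cube.

Kabluchko and Marynych~\cite{KM} identified $\mathbb{WS}_1$ as the
Gromov--Hausdorff limit of random walks in growing dimension, under
conditions (a)--(d) listed below. Heavy-tailed steps, bridges and
$\ell_p$-norms were studied in~\cite{KMR}, \cite{JinBridge}
and~\cite{JinLp}, respectively. Jin, Marynych and Molchanov~\cite{JMM}
introduced the general spirals above and, under the same four
conditions, obtained them as limits of multiple sums and of sums indexed
by pointwise separable Vapnik--Chervonenkis (VC) classes.

The two halves of their theorem are proved separately in~\cite{JMM}.
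Multiple sums are handled with a Dini-type argument, orthomartingales,
Cairoli's inequality and a decomposition into slabs. Set-indexed sums are
handled with the bracketing theorem of Adams and Nobel~\cite{AN}, entropy
bounds for VC-subgraph classes, and the maximal inequality of Nolan and
Pollard~\cite{NP} for $U$-processes. In both cases the diagonal and
off-diagonal parts of a squared norm are treated by different methods,
and a further approximation argument leads from norms to distances.

We give a single proof for both halves. It rests on three observations.
First, one should estimate the inner product of two sums rather than the
norm of one, since distances then require no further work. Second, the
diagonal and off-diagonal terms can be symmetrized together, which
makes a separate law of large numbers unnecessary. The result is a
quadratic polynomial in random signs whose increments are controlled by
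one probability measure on $\XX$, so that only the class $\M$ itself has
to be covered. Third, the marks attached to the summands need not be
identically distributed, and multiple sums are simply the case of
deterministic marks.

The techniques themselves are classical. For the off-diagonal terms, the
symmetrization is that of Nolan and Pollard~\cite{NP}. Chaining with
$L_p$-norms goes back to Kolmogorov and Pisier~\cite{Pisier}, and
Sherman~\cite{Sherman} combined it with Bonami's inequality to bound
degenerate $U$-processes. The closest predecessor of our inequality is
\cite[Lemma~4.4]{JMM}, which uses~\cite{NP} to bound the off-diagonal
part of the squared norm for i.i.d.\ marks. None of these results is
invoked here. We quote only Sauer's lemma and the description of the
Gromov--Hausdorff distance by correspondences.

Section~\ref{sec:setup} states the limit theorem and the inequality.
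The inequality is proved in Section~\ref{sec:inner}, and the limit
theorem is derived from it in Section~\ref{sec:sums}.

\section{Setup and main results}
\label{sec:setup}

Let $X_1,\dots,X_N$ be independent copies of a random vector $X$ in
$\R^d$. Let $U_1,\dots,U_N$ be independent random elements of $\XX$,
called marks, which are also independent of $(X_1,\dots,X_N)$. The marks
may have different laws and may be deterministic. Put
\[
  S(A):=\sum_{i=1}^N X_i\1_A(U_i),\qquad
  \bar\mu(A):=\frac1N\sum_{i=1}^N\mathbb{P}\{U_i\in A\},\qquad A\in\salg.
\]
The range $\MM:=\{S(A):A\in\M\}$ has at most $2^N$ points. It carries
the metric given by the Euclidean norm $\|\cdot\|$.

The \emph{VC dimension} of $\M$ is the supremum of the sizes of finite
sets $F\subset\XX$ all of whose subsets have the form $F\cap A$ with
$A\in\M$. If it is finite, $\M$ is a \emph{VC class}. We call $\M$
\emph{pointwise separable} if there is a countable $\M_0\subset\M$ such
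that each $\1_A$, $A\in\M$, is a pointwise limit of a sequence
$\1_{A_k}$ with $A_k\in\M_0$. The two schemes of~\cite{JMM} are the
following.

\medskip\noindent
\textbf{(MS)} \emph{Multiple sums.} Here $m\in\N$ is fixed, $\mu$ is the
Lebesgue measure on $\XX=[0,1]^m$, and $\M$ consists of the boxes
$[\mathbf{0},\mathbf{t}]$. The marks are the $N=(n+1)^m$ points
$\mathbf{k}/n$, $\mathbf{k}\in\{0,\dots,n\}^m$. In~\cite{JMM} the marks
are the points $\mathbf{k}$ and the sets are anchored integer
rectangles, which gives exactly the same range $\MM$.

\medskip\noindent
\textbf{(SI)} \emph{Set-indexed sums.} Here $(\XX,\salg,\mu)$ is
arbitrary, $\M$ is a non-empty pointwise separable VC class, and there
are $N=n$ marks, each with law $\mu$.

\medskip
Now let $X=X^{(d)}=(\xi^{(d)}_1,\dots,\xi^{(d)}_d)$ depend on $d$, and
write $\MM_n^{(d)}$ for the range. The conditions of~\cite{KM,JMM} are:
\begin{itemize}
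\item[(a)] $\E X^{(d)}=0$ and $\E\|X^{(d)}\|^2=1$;
\item[(b)] $\E[\xi^{(d)}_a\xi^{(d)}_{a'}]=0$ whenever $a\neq a'$;
\item[(c)] $\sup_d\E\big[\|X^{(d)}\|^2\1_{\{\|X^{(d)}\|^2>c\}}\big]\to0$
  as $c\to\infty$;
\item[(d)] $\max_{a\leq d}\E(\xi^{(d)}_a)^2\to0$ as $d\to\infty$.
\end{itemize}

\begin{theorem}[{\cite[Theorem~2.1]{JMM}}]
\label{thm:main}
Assume \textup{(a)--(d)}, and let $n=n(d)$ be any sequence of positive
integers tending to infinity. As $d\to\infty$, the following limits hold
in probability for the Gromov--Hausdorff distance $\dGH$.
\begin{enumerate}
\item In the scheme \textup{(MS)}, $n^{-m/2}\MM_n^{(d)}$ converges to
  $\mathbb{WS}_m$.
\item In the scheme \textup{(SI)}, $n^{-1/2}\MM_n^{(d)}$ converges to
  $\clM$, and this space is compact.
\end{enumerate}
\end{theorem}

Both parts follow from the next inequality, which holds for all $d$ and
$N$ and for arbitrary marks as described at the start of this section.

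\begin{theorem}
\label{thm:inner}
Let $\M$ be non-empty, pointwise separable and of VC dimension at most
$V\in\N$. Suppose that $\E X=0$ and $\E\|X\|^2=1$, and let $X'$ be an
independent copy of $X$. Then, for all $c>0$,
\begin{multline*}
  \E\sup_{A,B\in\M}\Big|\frac1N\langle S(A),S(B)\rangle-\bar\mu(A\cap B)\Big|\\
  \leq C_V\Big(\big(\E\langle X,X'\rangle^2\big)^{1/2}+\frac{c}{\sqrt N}
  +\E\big[\|X\|^2\1_{\{\|X\|^2>c\}}\big]\Big),
\end{multline*}
where $C_V$ depends only on $V$.
\end{theorem}

\begin{remark}
All expressions maximised over $\M$ in this note are continuous under
pointwise convergence of sequences of indicators, by dominated
convergence. The suprema can therefore be taken over $\M_0$ and are
measurable. The range $\MM$ is also unchanged if $\M$ is replaced by
$\M_0$.
\end{remark}

\section{Proof: Inner products}
\label{sec:inner}

We need two textbook facts and include their standard proofs. The first
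is Dudley's covering bound~\cite{Dudley}. It relies on Sauer's
lemma~\cite{Sauer}: a class of VC dimension at most $V$ has at most
$(r+1)^V$ different intersections with a given set of at most $r$ points.

\begin{lemma}
\label{lem:cover}
Let $\M$ have VC dimension at most $V\in\N$, let $\nu$ be a probability
measure on $\salg$, and let $0<\delta\leq1$. There is a family
$\net\subset\M$ of at most $(6V/\delta)^{2V}$ sets such that each
$A\in\M$ satisfies $\nu(A\triangle A')\leq\delta$ for some $A'\in\net$.
\end{lemma}

\begin{proof}
Suppose that $A_1,\dots,A_M\in\M$, $M\geq2$, satisfy
$\nu(A_k\triangle A_l)>\delta$ for $k\neq l$. Sample
$r=\lceil2\delta^{-1}\log M\rceil$ independent points from $\nu$. The
probability that some $A_k\triangle A_l$, $k\neq l$, contains none of
them is at most $\binom M2e^{-\delta r}<1$. So the sets $A_k$ have
distinct intersections with some sample. Since
$\log M\leq2VM^{1/(2V)}$, Sauer's lemma gives
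$M\leq(r+1)^V\leq(6V/\delta)^VM^{1/2}$, that is,
$M\leq(6V/\delta)^{2V}$. Take for $\net$ a maximal family with this
separation property.
\end{proof}

The second is a form of Bonami's inequality~\cite{Bonami}; see also
\cite[Chapter~9]{ODonnell}. Let $\eps_1,\dots,\eps_N$ be independent
uniform signs. We write $\E_\eps$ and $\|\cdot\|_p$ for the expectation
and the $L_p$-norm with respect to these signs.

\begin{lemma}
\label{lem:bonami}
If $P=\sum_{J\subset\{1,\dots,N\}}c_J\prod_{j\in J}\eps_j$ with real
$c_J$, and $p=2q$ with $q\in\N$, then
$\|P\|_p^2\leq\sum_Jp^{|J|}c_J^2$.
\end{lemma}

\begin{proof}
Since
$\binom{2q}{2k}=\binom qk\prod_{j=1}^k\frac{2q-2j+1}{2j-1}\leq\binom qkp^k$,
the binomial theorem gives $\E_\eps(x+\eps_Ny)^p\leq(x^2+py^2)^q$ for
$x,y\in\R$. Write $P=Q+\eps_NR$, where $Q$ and $R$ do not involve
$\eps_N$. Then
$\|P\|_p^2\leq\|Q^2+pR^2\|_q\leq\|Q\|_p^2+p\|R\|_p^2$, and the claim
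follows by induction on $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
\emph{Symmetrization.} Let $(X_{-i},U_{-i})_{i=1}^N$ be an independent
copy of the sample $(X_i,U_i)_{i=1}^N$. From now on $i$ and $j$ run over
$\{\pm1,\dots,\pm N\}$. For $A,B\in\salg$, put
\[
  G_{ij}:=\langle X_i,X_j\rangle,\qquad
  h_{ij}(A,B):=G_{ij}\1_A(U_i)\1_B(U_j).
\]
Given $\eps\in\{-1,1\}^N$, extend it by $\eps_{-i}=-\eps_i$ and define
\[
  W_\eps(A,B):=\sum_i\eps_i\,h_{ii}(A,B)
  +\sum_{|i|\neq|j|}\eps_i\eps_j\,h_{ij}(A,B).
\]
Let $W_+$ correspond to $\eps_1=\dots=\eps_N=1$, and take its
conditional expectation given the original sample. In the second sum,
every term with a negative index has conditional mean zero, because the
vector with that index is centered and independent of all other vectors
and all marks. In the first sum, a term with $i<0$ has conditional mean
$-\mathbb{P}\{U_i\in A\cap B\}$. The remaining terms add up to
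$\langle S(A),S(B)\rangle$. Thus
\[
  \E\big[W_+(A,B)\,\big|\,(X_i,U_i)_{i=1}^N\big]
  =\langle S(A),S(B)\rangle-N\bar\mu(A\cap B).
\]
Exchanging $(X_i,U_i)$ and $(X_{-i},U_{-i})$ for all $i>0$ with
$\eps_i=-1$ preserves the joint law of the two samples and turns $W_+$
into $W_\eps$. Applying Jensen's inequality and then averaging over
$\eps$, we get
\begin{equation}
\label{eq:sym}
  \E\sup_{A,B\in\M}\big|\langle S(A),S(B)\rangle-N\bar\mu(A\cap B)\big|
  \leq\E\,\E_\eps\sup_{A,B\in\M}|W_\eps(A,B)|.
\end{equation}

\emph{Chaining.} Put $L:=(24V)^{2V}$ and choose an even $p=p(V)\geq2$
with $L^{4/p}\leq3/2$. We show that, for every realisation of the two
samples,
\begin{equation}
\label{eq:chain}
  \E_\eps\sup_{A,B\in\M}|W_\eps(A,B)|\leq27p\,\tau,
  \qquad\text{where }\tau:=\Big(\sum_{i,j}G_{ij}^2\Big)^{1/2}.
\end{equation}
This is trivial if $\tau=0$. Otherwise, consider the probability measure
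$\nu:=\tau^{-2}\sum_{i,j}G_{ij}^2\,\delta_{U_i}$ on $\XX$.

The difference $W_\eps(A,B)-W_\eps(A',B')$ is a multilinear polynomial of
degree at most two in $\eps_1,\dots,\eps_N$. Each of its coefficients is
a signed sum of at most eight of the numbers
$h_{ij}(A,B)-h_{ij}(A',B')$, and each pair $(i,j)$ contributes to at most
one coefficient. Moreover,
\[
  \big(h_{ij}(A,B)-h_{ij}(A',B')\big)^2
  \leq G_{ij}^2\big(\1_{A\triangle A'}(U_i)+\1_{B\triangle B'}(U_j)\big).
\]
Since $G_{ij}=G_{ji}$, Lemma~\ref{lem:bonami} and the Cauchy--Schwarz
inequality yield, for all $A,B,A',B'\in\salg$,
\begin{equation}
\label{eq:incr}
  \|W_\eps(A,B)-W_\eps(A',B')\|_p^2
  \leq8p^2\tau^2\big(\nu(A\triangle A')+\nu(B\triangle B')\big).
\end{equation}

Let $\net_0:=\{\emptyset\}$. For $k\geq1$, let $\net_k$ be given by
Lemma~\ref{lem:cover} with $\delta=4^{-k}$. For every $k\geq0$ we then
have $|\net_k|\leq L^k$, and to each $A\in\M$ we can assign
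$A_k\in\net_k$ with $\nu(A\triangle A_k)\leq4^{-k}$. As $\nu$ takes only
finitely many values, $\nu(A\triangle A_k)=\nu(B\triangle B_k)=0$ for
large $k$, and then $W_\eps(A_k,B_k)=W_\eps(A,B)$ for all $\eps$
by~\eqref{eq:incr}. Since $W_\eps(\emptyset,\emptyset)=0$,
\[
  W_\eps(A,B)=\sum_{k\geq1}\big(W_\eps(A_k,B_k)-W_\eps(A_{k-1},B_{k-1})\big).
\]
As $A$ and $B$ vary in $\M$, the $k$-th term runs through at most
$L^{4k}$ random variables. By~\eqref{eq:incr}, each has $L_p$-norm at
most $9p\tau2^{-k}$, because $\nu(A_k\triangle A_{k-1})$ and
$\nu(B_k\triangle B_{k-1})$ do not exceed $5\cdot4^{-k}$. Any random
variables $Y_1,\dots,Y_M$ satisfy
$\E\max_l|Y_l|\leq(\sum_l\E|Y_l|^p)^{1/p}\leq M^{1/p}\max_l\|Y_l\|_p$.
Hence
\[
  \E_\eps\sup_{A,B\in\M}|W_\eps(A,B)|
  \leq\sum_{k\geq1}L^{4k/p}\,9p\tau2^{-k}
  \leq9p\tau\sum_{k\geq1}(3/4)^k=27p\,\tau,
\]
which is~\eqref{eq:chain}.

\emph{The mean of $\tau$.} Separate the off-diagonal entries of $G$, the
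diagonal entries not exceeding $c$, and the other diagonal entries. This
gives
\[
  \tau\leq\Big(\sum_{i\neq j}G_{ij}^2\Big)^{1/2}+c\sqrt{2N}
  +\sum_i\|X_i\|^2\1_{\{\|X_i\|^2>c\}}.
\]
By Jensen's inequality, the first term has mean at most
$2N(\E\langle X,X'\rangle^2)^{1/2}$. The last has mean
$2N\,\E[\|X\|^2\1_{\{\|X\|^2>c\}}]$. Together with~\eqref{eq:sym}
and~\eqref{eq:chain}, this proves the theorem with $C_V=54p$.
\end{proof}

\section{Proof: Multiple and set-indexed sums}
\label{sec:sums}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:inner} applies to both schemes. Indeed, the class of
boxes is pointwise separable, as one sees by approximating $\mathbf{t}$
from above by rational points of $[0,1]^m$. Its VC dimension is at most
$m$: among more than $m$ points, select for each coordinate one point
maximising it, and note that a box $[\mathbf{0},\mathbf{t}]$ containing
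the selected points contains all the others. In both schemes $\clM$ is
compact, by Lemma~\ref{lem:cover} with $\nu=\mu$, and in (MS) it equals
$\mathbb{WS}_m$.

Put $b:=n^m$ in (MS) and $b:=n$ in (SI), so that $N\to\infty$ and
$N/b\to1$. We first check that
\begin{equation}
\label{eq:D}
  \E D_d\to0,\qquad\text{where }
  D_d:=\sup_{A,B\in\M}\big|b^{-1}\langle S(A),S(B)\rangle-\mu(A\cap B)\big|.
\end{equation}
As in~\cite{KM}, conditions (a), (b) and (d) give
\[
  \E\langle X,X'\rangle^2
  =\sum_{a,a'=1}^d\big(\E[\xi^{(d)}_a\xi^{(d)}_{a'}]\big)^2
  =\sum_{a=1}^d\big(\E(\xi^{(d)}_a)^2\big)^2
  \leq\max_{a\leq d}\E(\xi^{(d)}_a)^2\to0.
\]
By this and (c), the bound in Theorem~\ref{thm:inner} with $c=N^{1/4}$
tends to zero. It remains to compare $(N/b)\bar\mu(A\cap B)$ with
$\mu(A\cap B)$. In (SI) they are equal. In (MS), $A\cap B$ is a box
$[\mathbf{0},\mathbf{t}]$, and the difference satisfies
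\[
  0\leq\prod_{s=1}^m\frac{\lfloor nt_s\rfloor+1}{n}-\prod_{s=1}^mt_s
  \leq(1+1/n)^m-1\to0.
\]
This proves~\eqref{eq:D}.

Expanding the square shows that $b^{-1}\|S(A)-S(B)\|^2$ differs from
$\mu(A)+\mu(B)-2\mu(A\cap B)=\rho_\mu(A,B)^2$ by at most $4D_d$. Since
$|\sqrt x-\sqrt y|\leq\sqrt{|x-y|}$ for $x,y\geq0$,
\begin{equation}
\label{eq:dist}
  \sup_{A,B\in\M}\big|b^{-1/2}\|S(A)-S(B)\|-\rho_\mu(A,B)\big|\leq2\sqrt{D_d}.
\end{equation}
By \cite[Theorem~7.3.25]{BBI}, if a relation between two metric spaces
projects onto each of them and changes distances by at most $2\eta$, then
their Gromov--Hausdorff distance is at most $\eta$. We apply this to
$\{(b^{-1/2}S(A),\1_A):A\in\M\}$. As $\{\1_A:A\in\M\}$ is at Hausdorff
distance zero from its closure, \eqref{eq:dist} and~\eqref{eq:D} give
\[
  \E\,\dGH\big(b^{-1/2}\MM_n^{(d)},\clM\big)^2\leq\E D_d\to0.
\]
Both limits therefore hold in mean square, and hence in probability.
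\end{proof}

\end{document}
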